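# TRADING SEPARATIONS, LINEAR MINIMIZATIONS AND PROJECTIONS: THE HIGH-DIMENSIONAL COMPLEXITY OF EXTENDED REAL-VALUED CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a closed convex function that is infinite outside a bounded subset of Euclidean space. Subgradients are available only in the domain, which is accessed through separation, linear minimization and projection oracles. We assume that a ball inside the domain is given, with a bound on the optimality gap over it, or that the function has a known Lipschitz constant on its domain. For every choice of budgets for the four oracles, we prove upper and lower bounds on the worst-case error that agree up to an absolute constant. The upper bound holds in every dimension and is attained by deterministic subgradient methods storing a constant number of vectors. The lower bound holds for randomized methods when the dimension is polynomially large and the outer radius of the domain is at least eight times the inner radius. The oracles for the domain turn out to be polynomially stronger together than separately. As a consequence, we determine in this setting how much can be gained by sampling many gradients per projection.

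**Keywords** Subgradient method; Gradient sampling technique; Projection; Separation oracle; Linear minimization oracle; Lower complexity bound.

**Mathematics Subject Classification** 90C25; 90C60; 65K05.

## 1 Introduction

The projected subgradient method minimizes an $M$-Lipschitz convex function on a set of radius $R$ to accuracy $\epsilon$ in $O(K^2)$ iterations, where $K=MR/\epsilon$. Nemirovski and Yudin [17] show that this number of subgradients is necessary in high dimension. Their bound leaves out the cost of staying in the feasible set, which is often the larger part of an iteration. For an extended real-valued objective this cost cannot be postponed, because there are no subgradients outside the domain.

Hu, Sim and Yang [11] study such objectives by means of the gradient sampling technique of Burke et al. [4]. Their method pushes each projected point into the relative interior of the domain, and combines several gradients sampled around it before projecting again. They prove convergence under a bounded gradient assumption, without a rate. In their nuclear norm experiments, a larger sample lowers the number of iterations, and hence of projections, but the gain levels off. They ask whether a larger sample is better and answer numerically.

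Duchi et al. [6] reduce the number of projections to $O(n^{1/4}K)$ in dimension $n$ by randomized smoothing. Thekumparampil et al. [21] accelerate on the Moreau envelope, and need $O(K^2)$ subgradients together with $O(K)$ projections or $O(K^2)$ linear minimizations. Both methods evaluate subgradients outside the feasible set.

Polyak [18] avoids projections by stepping along the normal of a violated constraint. Garber and Kretzu [7] and Mhammedi [15] develop related online methods. If the domain contains a given ball of radius $r$, this approach uses $O((R/r)^2K^2)$ separations. Renegar [19] and Grimmer [8] use such a ball to remove the Lipschitz assumption by a radial transformation.

With linear minimizations and feasible queries, approximating each projection by conditional gradient steps costs $O(K^4)$ calls (see [21]), and Lan [13] proves a lower bound of order $K^2$. For the online problem, sharp lower bounds were recently obtained by Sinha [20], Aggarwal [1] and Weibel et al. [22]. When factors polynomial in the dimension are acceptable, separation and linear minimization are equivalent [9]; see Halbey et al. [10] for recent bounds with feasible queries in that regime.

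In this paper, we determine the dimension-free complexity when all these oracles are available at once. Suppose that the domain lies between concentric balls of radii $r$ and $R$, and that the optimality gap is at most $\Delta\le 2MR$ on the inner ball. We allow $r=0$, which covers domains with empty interior, or $M=+\infty$, which covers non-Lipschitz functions, but not both. A method may use $G$ subgradients, $S$ separations, $L$ linear minimizations and $P$ projections. Put

$$\bar M:=\min\Big\{M,\frac{\Delta}{r}\Big\},\qquad \kappa:=\max\Big\{1,\frac{\Delta}{Mr}\Big\},\qquad N:=P+\sqrt L, \tag{1.1}$$

$$\Psi:=\min\Big\{\frac1{\sqrt N},\ \frac{\sqrt\kappa}{N},\ \Big(\frac{\kappa}{N^2\sqrt S}\Big)^{1/3},\ \frac{\kappa}{\sqrt S}\Big\},\qquad \mathcal E:=\min\Big\{\Delta,\ \bar MR\Big(\frac1{\sqrt G}+\Psi\Big)\Big\}, \tag{1.2}$$

where division by zero gives $+\infty$. We prove that the error $O(\mathcal E)$ is attainable in every dimension (Theorem 3.2). We also prove that, if $R\ge 8r$ and the dimension is polynomially large, no randomized method does better by more than an absolute factor (Theorem 4.1).

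The main finding is the third term of $\Psi$, which no single oracle for the domain can produce. Take $\Delta=2MR$, so that $\kappa=2R/r$, and allow $Q\ge\kappa^2$ calls to each oracle in use. In the setting of the lower bound, the optimal error is of order

$$\frac{\kappa\,MR}{\sqrt Q}\ \text{ with separation},\qquad \frac{\kappa^{1/2}MR}{\sqrt Q}\ \text{ with linear minimization},\qquad \frac{\kappa^{1/3}MR}{\sqrt Q}\ \text{ with both}.$$

To our knowledge, neither this gain nor a lower bound for the joint use of these oracles was known. Formula (1.2) also answers the sample size question of [11] in the worst-case sense, and it covers functions with unbounded gradients.

The outer loop of our method follows [21], with inexact gradients as in [5] and inexact projections as in [14]. When $S=0$, it is a variant of the method of [21] run on a shrunken domain. The new ingredient is a sampling step that works at a radius larger than the distance to the boundary. It treats subgradients and separating hyperplanes as ascent steps for one dual function, combining the viewpoint of Bach [2] with the switching idea of [7, 18].

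The lower bound uses the staggered maximum of Nemirovski [16], random rotations with thresholds as in [23], and simplex penalties as in [1, 12, 13]. A ball controls the answers to uninformative queries, in the spirit of [3, 22]. The new ingredient is a single convex body that is hard for all three oracles for the domain.

The rest of the paper has four sections. Section 2 describes the oracles and the method, Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 draws the consequences for the sample size.

## 2 The subgradient method based on adaptive sampling

We work in $\mathbb R^n$ with the Euclidean inner product and norm. We write $B(x,\delta)$ for the closed ball, $\Pi_Z$ for the projection onto a closed convex set $Z$, and $a_+:=\max\{a,0\}$. A vector $g$ is a $\xi$-subgradient of $f$ at $x$ if

$$f(u)\ge f(x)+\langle g,u-x\rangle-\xi,\qquad\forall u\in\mathbb R^n .$$

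The problem is

$$\text{(P)}\qquad \min_{x\in\mathbb R^n} f(x),$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Let $X:=\operatorname{cl}\operatorname{dom}f$ and let $f_*$ be the optimal value. The starting point is the origin. We are given $R,\Delta\in(0,+\infty)$, $r\in[0,R]$ and $M\in(0,+\infty]$ such that the following assumptions hold.

(A1) $B(0,r)\subseteq\operatorname{dom}f\subseteq B(0,R)$, and $f\le f_*+\Delta$ on $B(0,r)$.

(A2) $f$ is $M$-Lipschitz on $\operatorname{dom}f$.

Assumption (A2) is void if $M=+\infty$, and in that case we require $r>0$. Since $f$ is closed and has a bounded domain, it has a minimizer $x_*$. If $M<+\infty$, then $\operatorname{dom}f=X$ and $f$ has a subgradient of norm at most $M$ at each point of $X$. There is no loss in assuming $\Delta\le2MR$, and we do so. With the notation (1.1), this gives

$$\Delta\le 2\bar MR,\qquad\text{and}\qquad \kappa r=\Delta/\bar M\ \text{ if } r>0. \tag{2.1}$$

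**Definition 2.1.** *A method with budgets $(G,S,L,P)$ knows $n,R,r,\Delta,M$, and makes at most $G$, $S$, $L$ and $P$ calls, respectively, to the following oracles at points $y\in\mathbb R^n$ of its choice.*

- *Subgradient: return $g\in\partial f(y)$ with $\|g\|\le M$, or report that $\partial f(y)=\varnothing$.*
- *Separation: report that $y\in X$ or, if $y\notin X$, return a unit vector $h$ with $\langle h,u-y\rangle\le0$ for all $u\in X$.*
- *Linear minimization: return a minimizer of $\langle y,\cdot\rangle$ over $X$.*
- *Projection: return $\Pi_X(y)$.*

*It may also make scalar queries, which are counted separately. A scalar query returns $f(y)$ and the distances from $y$ to $X$ and to the boundary of $X$.*

We now present the method for $M<+\infty$. The general case is reduced to this one in Section 3. Throughout, $\theta_i:=2/(i+1)$.

**Subgradient method based on adaptive sampling (adaptive SGM).**

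**Step 1.** (Initialization)

Select a number of iterations $I$, a sample size $s$, a smoothing parameter $\lambda>0$ and a weight $\alpha\in(0,1)$. Set $Y=(1-\alpha)X$, $\rho=\alpha r$, $x_0=z_0=0$ and $k=1$.

**Step 2.** (Sampling)

Set $y_k=(1-\theta_k)x_{k-1}+\theta_kz_{k-1}$ and $w=0$. For $i=1,\dots,s$, do the following.

(a) Set $x=y_k-(1-\theta_i)\lambda w$. If $x\notin X$, obtain $h$ from the separation oracle, replace $w$ by $w+(\theta_i\rho/\lambda)h$, and repeat (a).

(b) Obtain a subgradient $g$ at $x$, and replace $w$ by $(1-\theta_i)w+\theta_ig$.

Let $w_k$ be the final value of $w$.

**Step 3.** (Solution update)

Put $p_k=z_{k-1}-\frac{\lambda k}{4}w_k$ and find $z_k\in Y$ such that

$$\langle z_k-p_k,\,z_k-u\rangle\le R^2/I,\qquad\forall u\in Y. \tag{2.2}$$

Set $x_k=(1-\theta_k)x_{k-1}+\theta_kz_k$. If $k=I$, return $x_I$. Otherwise increase $k$ by one and go to Step 2.

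**Remark 2.1.** *The points $x_k,y_k,z_k$ lie in $Y$, so $B(y_k,\rho)\subseteq X$ by convexity. If $s=1$, the only sample point is $y_k$. If $\lambda M\le\rho$, then by induction $\|w\|\le M$ and all sample points lie in $B(y_k,\rho)$. In these two cases the test in (a) is omitted, and the separation oracle is never called.*

**Remark 2.2.** *The analysis allows $\xi$-subgradients in (b) for small $\xi$. A gradient at $x'$ is a $2M\|x-x'\|$-subgradient at $x$. Hence, if $r>0$, one may use the gradient at a random interior point very close to $x$, as in [11]; it exists with probability 1. Also, if the returned subgradients and separating vectors lie in the linear span of $X$, the method never leaves this span, and $r$ may be measured relative to it.*

## 3 Convergence analysis

In Lemmas 3.1–3.3, $f$ is $M$-Lipschitz on $X$ with $M<+\infty$. Its Moreau envelope

$$f_\lambda(y):=\min_{x\in X}\Big\{f(x)+\frac1{2\lambda}\|x-y\|^2\Big\}$$

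is convex on $\mathbb R^n$, has a $(1/\lambda)$-Lipschitz gradient, and satisfies

$$f(y)-\lambda M^2/2\le f_\lambda(y)\le f(y),\qquad\forall y\in X. \tag{3.1}$$

**Lemma 3.1.** *If $w$ is a $\delta$-subgradient of $f_\lambda$ at $y$, then*

$$f_\lambda(u)\le f_\lambda(y)+\langle w,u-y\rangle+\|u-y\|^2/\lambda+\delta,\qquad\forall u\in\mathbb R^n.$$

*Proof.* Put $e:=w-\nabla f_\lambda(y)$. For all $u$,

$$-\delta\le f_\lambda(u)-f_\lambda(y)-\langle w,u-y\rangle\le-\langle e,u-y\rangle+\|u-y\|^2/(2\lambda).$$

Taking $u=y+\lambda e$ gives $\lambda\|e\|^2/2\le\delta$. It remains to use $-\langle e,u-y\rangle\le\lambda\|e\|^2/2+\|u-y\|^2/(2\lambda)$. ■

The next lemma is the core of the upper bound. It shows that sampling beyond the radius $\rho$ costs separations but no additional subgradients.

**Lemma 3.2.** *Suppose that $\rho>0$ or $s=1$, and that Step 2(b) receives $\xi$-subgradients of norm at most $M$, where $\xi\le\lambda M^2/(s+1)$. Then Step 2 terminates, and $w_k$ is a $\delta$-subgradient of $f_\lambda$ at $y_k$ with $\delta=3\lambda M^2/(s+1)$. If $\lambda M>\rho>0$, Step 2 calls the separation oracle at most $8s(\lambda M/\rho)^2$ times.*

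*Proof.* Write $y=y_k$. We attach to $w$ an affine function $\ell$ with gradient $w$, starting from $\ell=0$. An update in (a) replaces $\ell$ by $\ell+\nu\langle h,\cdot-x\rangle$, where $\nu=\theta_i\rho/\lambda$. An update in (b) replaces $\ell$ by

$$(1-\theta_i)\ell+\theta_i\big(f(x)+\langle g,\cdot-x\rangle\big).$$

Since $\theta_1=1$, the first sample point is $y\in X$, and the first update is of type (b). From then on $\ell\le f+\xi$ on $X$. Define

$$\Gamma:=f_\lambda(y)-\ell(y)+\lambda\|w\|^2/2 .$$

After the first update we have, for every $u$,

$$f_\lambda(u)+\xi\ge\min_{z\in\mathbb R^n}\Big\{\ell(z)+\frac{\|z-u\|^2}{2\lambda}\Big\}=f_\lambda(y)+\langle w,u-y\rangle-\Gamma .$$

Thus $\Gamma\ge-\xi$, and $w$ is a $(\Gamma+\xi)$-subgradient of $f_\lambda$ at $y$. We estimate the value $\Gamma^+$ after one update, writing $\theta=\theta_i$.

In (a), the inclusion $y+\rho h\in X$ gives $\rho\le\langle h,x-y\rangle=-(1-\theta)\lambda\langle h,w\rangle$. Hence $\lambda\langle h,w\rangle\le-\rho$, and

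$$\Gamma^+-\Gamma=\nu\theta\lambda\langle h,w\rangle+\frac{\lambda\nu^2}{2}\le-\frac{\theta^2\rho^2}{2\lambda}. \tag{3.2}$$

As $\Gamma\ge-\xi$, the number $n_i$ of such updates for the index $i$ is finite.

In (b), the terms containing $\langle g,w\rangle$ cancel, and

$$\Gamma^+=f_\lambda(y)-(1-\theta)\ell(y)-\theta f(x)+\frac\lambda2(1-\theta)^2\|w\|^2+\frac\lambda2\theta^2\|g\|^2 .$$

Since $x\in X$, we have $f(x)\ge f_\lambda(y)-\frac\lambda2(1-\theta)^2\|w\|^2$. Using $(1-\theta)^2(1+\theta)\le1-\theta$, we obtain

$$\Gamma^+\le(1-\theta)\Gamma+\lambda\theta^2M^2/2. \tag{3.3}$$

Let $\Gamma_i$ be the value after the $i$-th update of type (b). We have $n_1=0$, and $2i(i-1)/(i+1)^2\ge4/9$ for $i\ge2$. Therefore (3.2) and (3.3) give

$$i(i+1)\Gamma_i\le(i-1)i\,\Gamma_{i-1}-\frac{4\rho^2}{9\lambda}n_i+2\lambda M^2 .$$

Summing over $i$ yields

$$s(s+1)\Gamma_s+\frac{4\rho^2}{9\lambda}\sum_{i=1}^sn_i\le2s\lambda M^2 .$$

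It follows that $\Gamma_s+\xi\le\delta$. Since $\Gamma_s\ge-\lambda M^2/(s+1)$, it also follows that $\sum_in_i\le7s(\lambda M/\rho)^2$ when $\rho>0$. At most $s$ further calls report that $x\in X$. ■

**Lemma 3.3.** *A point satisfying (2.2) can be found with one projection, or with at most $17I$ linear minimizations.*

*Proof.* Oracles for $Y$ are obtained from those for $X$ by scaling, and $\Pi_Y(p_k)$ satisfies (2.2).

For the second claim, apply the conditional gradient method with exact line search to $\frac12\|z-p_k\|^2$ on $Y$. The linear minimization in each step also tests (2.2), and we stop when the test succeeds. For a convex function with 1-Lipschitz gradient on a compact convex set of diameter at most $2R$, the optimality gap after $j\ge1$ steps is at most $8R^2/(j+2)$ [12, Theorem 1]. After $8I$ steps it is below $R^2/I$. Whenever (2.2) fails, the stepsize $1/(4I)$ decreases the objective by at least $R^2/(8I^2)$. So there are at most $8I$ further steps. ■

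We also need the classical *switching method* (cf. [7, 18]), which uses no projections or linear minimizations. Starting from $x=0$, it replaces $x$ by $x-\rho h$ if the separation oracle returns $h$. Otherwise it replaces $x$ by $x-vg$, where $g$ is a subgradient at $x$. After a prescribed number of subgradient steps, it returns the average of the points where they were taken.

**Theorem 3.1.** *Let $f$ be $M$-Lipschitz on $X$ with $M<+\infty$. Suppose that $B(0,r)\subseteq X\subseteq B(0,R)$, $f(0)-f_*\le\Delta$ and $\kappa=\Delta/(Mr)\ge1$. Let $K\ge1$ satisfy $\epsilon:=MR/K<\Delta$, and put $\alpha=\epsilon/\Delta$ and $\rho=\alpha r$. Allow the oracle to return $\xi$-subgradients of norm at most $M$, where $\xi=\epsilon/(3K^2)$.*

(i) *Let $1\le T\le K^2$, with $T=K^2$ if $r=0$. The adaptive SGM with*

$$I=\lceil K\sqrt T\rceil,\qquad s=\lceil K/\sqrt T\rceil,\qquad\lambda=\epsilon/(M^2T)$$

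*has error at most $26\epsilon$. It uses at most $4K^2$ subgradients, and either $2K\sqrt T$ projections or $68K^2T$ linear minimizations. It uses no separations if $T\ge\min\{\kappa,K^2\}$, and at most $32(\kappa K/T)^2$ otherwise.*

(ii) *If $r>0$, the switching method with $v=\epsilon/M^2$ and $\lceil K^2\rceil$ subgradient steps has error at most $3\epsilon$ and uses at most $12\kappa^2K^2$ separations.*

*Proof.* Let $u:=(1-\alpha)x_*\in Y$. By convexity, $f(u)\le f_*+\epsilon$ and $B(u,\rho)\subseteq X$.

(i) Since $T(s+1)\le3K\sqrt T\le3K^2$, Lemma 3.2 applies. We use Lemma 3.1 at the point $x_k$, and then the $\delta$-subgradient inequality at $x_{k-1}$ and at $u$. With $\gamma_k:=f_\lambda(x_k)-f_\lambda(u)$, this gives

$$\gamma_k\le(1-\theta_k)\gamma_{k-1}+\theta_k\langle w_k,z_k-u\rangle+\frac{\theta_k^2}{\lambda}\|z_k-z_{k-1}\|^2+2\delta .$$

By (2.2),

$$\frac{\lambda k}4\langle w_k,z_k-u\rangle\le\frac12\Big(\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|z_k-z_{k-1}\|^2\Big)+\frac{R^2}I .$$

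As $k(k+1)\theta_k=2k$ and $k(k+1)\theta_k^2\le4$, we obtain

$$k(k+1)\gamma_k\le(k-1)k\gamma_{k-1}+\frac4\lambda\Big(\|z_{k-1}-u\|^2-\|z_k-u\|^2\Big)+\frac{8R^2}{\lambda I}+2k(k+1)\delta .$$

Summation gives $\gamma_I\le12R^2/(\lambda I^2)+2I\delta$. By (3.1),

$$f(x_I)-f_*\le\epsilon+\frac{\lambda M^2}2+\frac{12R^2}{\lambda I^2}+\frac{6I\lambda M^2}{s+1}\le\epsilon+\frac\epsilon2+12\epsilon+12\epsilon .$$

We have $I\le2K\sqrt T$ and $s\le2K/\sqrt T$. Moreover, $s=1$ if $T=K^2$, and $\lambda M/\rho=\kappa/T$ if $r>0$. The counts now follow from Remark 2.1 and Lemmas 3.2–3.3.

(ii) A separation step decreases $\|x-u\|^2$ by at least $\rho^2$, because $\langle h,x-u\rangle\ge\rho$. A subgradient step changes it by at most

$$-2v(f(x)-f(u)-\xi)+v^2M^2\le-2v(f(x)-f_*)+4v\epsilon .$$

Let $m=\lceil K^2\rceil$, and note that $R^2=K^2v\epsilon$. At any moment, the number $n'$ of separation steps and the points $x$ of the subgradient steps taken so far satisfy

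$$n'\rho^2+2v\sum_x(f(x)-f_*)\le R^2+4mv\epsilon\le5mv\epsilon .$$

Hence $n'\le5m\kappa^2$, and the final average has error at most $5\epsilon/2$. The number of separation calls is $n'+m\le12\kappa^2K^2$. ■

We next remove the Lipschitz assumption. We use a radial transformation in the sense of [8, 19], taken at a fixed level so that all evaluations stay inside the domain. Let $r>0$, and subtract a constant so that $f(0)=0$. For $t\in[-\Delta,0]$, define

$$\varphi_t(y):=\max\Big\{0,\ \sup_\ell\frac{\ell(y)-t}{\Delta-\ell(0)}\Big\}, \tag{3.4}$$

where $\ell$ ranges over the affine minorants of $f$.

**Lemma 3.4.** *Let (A1) hold with $r>0$ and $f(0)=0$. Then $\varphi_t$ is convex and $(1/r)$-Lipschitz, $\varphi_t(0)\le1$, and for every $a\ge0$,*

$$\varphi_t(y)\le a\iff f\Big(\frac y{1+a}\Big)\le\frac{t+a\Delta}{1+a}. \tag{3.5}$$

*For $y\in X$ and $\xi\in(0,1)$, a $\xi$-subgradient of $\varphi_t$ at $y$ of norm at most $1/r$ can be computed from at most one subgradient and $O(\log(2R/(r\xi)))$ values of $f$, all taken in $\operatorname{int}X$.*

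*Proof.* An affine minorant satisfies $\ell(0)\le0$. By (A1), it also satisfies $\ell(0)+r\|\nabla\ell\|\le\Delta$. So each fraction in (3.4) is an affine function of $y$ with slope at most $1/r$ and with value at most 1 at the origin. This proves the first assertions. A rearrangement shows that

$$\frac{\ell(y)-t}{\Delta-\ell(0)}\le a\iff\ell\Big(\frac y{1+a}\Big)\le\frac{t+a\Delta}{1+a}. \tag{3.6}$$

Since $f$ is the supremum of its affine minorants, (3.5) follows.

For $y\in X$ and $a>0$, the point $y/(1+a)$ lies in $\operatorname{int}X$, where $f$ is finite and subdifferentiable. We first use (3.5) to test whether $\varphi_t(y)\le\xi$. If so, we return $0$. Otherwise, bisection on $[\xi,1+R/r]$ finds $a\ge\xi$ with $a<\varphi_t(y)\le a+\xi$. Let $\ell$ be the linearization of $f$ given by a subgradient at $y/(1+a)$. By (3.5) and (3.6), the corresponding fraction exceeds $a\ge\varphi_t(y)-\xi$ at $y$. This fraction is an affine minorant of $\varphi_t$, so we return its gradient. ■

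**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For every dimension, all data as in Section 2 and all budgets $(G,S,L,P)$, there is a deterministic method whose output $\hat x$ satisfies*

$$f(\hat x)-f_*\le C\mathcal E$$

*whenever (A1) and (A2) hold. The method stores a constant number of vectors and requests values and subgradients only in $\operatorname{dom}f$. Its only scalar queries are $O(G\log(2+G))$ values of $f$, and it needs none if $M\le\Delta/r$.*

*Proof.* Let $c\in(0,1)$ be a small absolute constant, and put

$$\epsilon:=c^{-1}\bar MR\,(G^{-1/2}+\Psi).$$

If $\epsilon\ge\Delta/2$, we return the origin, whose error is at most $\Delta\le2\mathcal E/c$. Otherwise $\mathcal E=c\epsilon$, and $K:=\bar MR/\epsilon>1$ by (2.1). We have $G\ge K^2/c^2$ and $\Psi\le c/K$, and it suffices to reach the error $26\epsilon$. Note that $P\ge N/2$ or $L\ge N^2/4$.

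*Case 1: $M\le\Delta/r$.* Here $\bar M=M$, and there are three possibilities.

(a) If $\kappa/\sqrt S\le c/K$, we use Theorem 3.1(ii).

(b) If one of the first two terms of $\Psi$ is at most $c/K$, we use Theorem 3.1(i) with $T=\min\{\kappa,K^2\}$. Then $N\ge K\sqrt T/c$, and no separations are needed.

(c) Otherwise $\sqrt S<\kappa K/c$ and $N^2\sqrt S\ge\kappa K^3/c^3$. We use Theorem 3.1(i) with $T=\min\{K^2,\kappa K/(c\sqrt S)\}\ge1$. Again $N\ge K\sqrt T/c$, and at most $32c^2S$ separations are needed.

In each case the budgets are respected if $c$ is small.

*Case 2: $M>\Delta/r$.* Here $r>0$, $\bar M=\Delta/r$ and $\kappa=1$. The third term of $\Psi$ is a weighted geometric mean of $1/N$ and $1/\sqrt S$. So $\Psi\le c/K<1$ implies that $N\ge K/c$ or $S\ge K^2/c^2$.

Normalize $f(0)=0$. We maintain numbers $l<u$ with $l\le f_*$, and a point with value at most $u$. Initially $l=-\Delta$, $u=0$, and the point is the origin. While $d:=u-l>\epsilon$, put $t=(l+u)/2$ and $a=d/(8\Delta)$.

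By Lemma 3.4, Theorem 3.1 applies to the restriction of $\varphi_t$ to $X$, with $(M,\Delta,\kappa,K)$ replaced by $(1/r,1,1,K')$, where $K'=26R/(ra)=208\bar MR/d$. We use part (i) with $T=1$ if $N\ge K/c$, and part (ii) otherwise. This gives $y\in X$ with $\varphi_t(y)\le\min_X\varphi_t+a$. We then test (3.5).

If $\varphi_t(y)\le a$, then $f(y/(1+a))\le t+2a\Delta=t+d/4$. We keep this point and set $u=t+d/4$. If $\varphi_t(y)>a$, then $\varphi_t(x_*)>0$, so $f_*>t$ by (3.5). We then set $l=t-d/4$.

Each round multiplies $d$ by $3/4$, and the final point has error at most $\epsilon$. The numbers $K'$ increase geometrically and are at most $208K$. Hence the total cost is $O(K^2)$ subgradients, together with $O(K)$ projections, or $O(K^2)$ linear minimizations, or $O(K^2)$ separations. This is within the budgets if $c$ is small. The tolerance in a round is $\xi=R/(3rK'^3)$, so each call of Lemma 3.4 takes $O(\log(2K))$ values of $f$. ■

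## 4 A matching lower bound

In this section, we prove that Theorem 3.2 cannot be improved in high dimension.

**Theorem 4.1.** *Let the data be as in Section 2, with $R\ge8r$. Fix budgets $(G,S,L,P)$ and a bound $V$ on the number of scalar queries. There is $n_0$, bounded by a polynomial in $G,S,L,P,V$ and $\bar MR/\Delta$, such that the following holds for all $n\ge n_0$. For every randomized method with these budgets, there are a function satisfying (A1) and (A2) and deterministic oracles for it such that the output $\hat x$ satisfies*

$$\mathbb E\,f(\hat x)-f_*\ge10^{-5}\,\mathcal E .$$

In this section, $e_0,\dots,e_{n-1}$ is the standard basis, and subscripts on the letters $x,y,d$ denote coordinates.

### 4.1 Hiding coordinates by a rotation

Fix an integer $D\ge1$ and $\tau\in(0,1]$. We say that $y$ has *level at most $k$* if

$$\sum_{k<i\le D}y_i^2\le\tau^2\sum_{i>D}y_i^2 .$$

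In that case $|y_i|\le\tau\|y\|$ for $k<i\le D$. Put $E_p(y):=\operatorname{span}\{e_0,\dots,e_p,y\}$. If $y$ has level at most $k$ and $p\ge k$, then every vector of $E_p(y)$ has level at most $p$.

A *counter* for an instance of (P) is a nonnegative integer with a fixed initial value. Each call changes it from $k$ to a value $k^+\ge k$ that depends only on $k$ and on which oracle is called. We require the following property: if the query $y$ has level at most $k$ and the answer is a vector, then some correct answer lies in $E_{k^+}(y)$. Our instances are $\bar M$-Lipschitz, and we only admit subgradients of norm at most $\bar M$. So the sets of correct answers are compact.

**Lemma 4.1.** *Suppose that an instance has a counter which the budgets keep below $D$. Let $Q:=G+S+L+P+V+1$ and $n\ge6Q(D+1)/\tau^2$. Then the oracles can be fixed so that the following holds. For every randomized method, there is an orthogonal matrix $U$ such that, on the rotated instance $f(U^T\cdot)$, the vector $U^T\hat x$ has level at most $D-1$ with probability at least $1/2$.*

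*Proof.* At a query $y$, let each oracle take the least $i$ for which $E_i(y)$ contains a correct answer, and return the lexicographically smallest such answer. This is a fixed Borel function of $y$. The oracles are rotated together with the instance. By Fubini's theorem, it suffices to treat a deterministic method and a uniformly random $U$.

We regard the output as a last query. Write the $j$-th query as $Uy^{(j)}$, and let $k_j$ be the counter just before it. Call the query good if $y^{(j)}$ has level at most $k_j$. Put

$$F_j:=\operatorname{span}\{e_0,\dots,e_{k_j},y^{(1)},\dots,y^{(j-1)}\}.$$

Before the $j$-th query, we disclose the columns $Ue_0,\dots,Ue_{k_j}$ and the vectors $y^{(1)},\dots,y^{(j-1)}$. Suppose that all earlier queries were good. By the property of the counter, the disclosed data determine all earlier answers, including the scalar ones. Hence they determine the $j$-th query. Each disclosure evaluates $U$ or $U^T$ at a vector determined by the preceding data. By the invariance of Haar measure, $U$ is therefore conditionally uniform among the orthogonal matrices with the known restriction to $F_j$.

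Let $w^{(j)}$ be the normalized component of $y^{(j)}$ orthogonal to $F_j$. We set $w^{(j)}=0$ if this component vanishes or if an earlier query was not good. When it is nonzero, $w^{(j)}$ is conditionally uniform on the unit sphere of $F_j^\perp$, and $\dim F_j^\perp\ge4Q(D+1)/\tau^2$. Let $\Pi$ be the projection onto $\operatorname{span}\{e_0,\dots,e_D\}$. Then $\mathbb E\|\Pi w^{(j)}\|^2\le\tau^2/(4Q)$. By Markov's inequality,

$$\sum_j\|\Pi w^{(j)}\|^2\le\tau^2/2$$

with probability at least $1/2$.

The nonzero $w^{(j)}$ are orthonormal. So on this event every $w$ in their span satisfies $\|\Pi w\|^2\le\tau^2\|w\|^2/2$, and hence $\|\Pi w\|\le\tau\|w-\Pi w\|$. If the queries before the $j$-th are good, then $y^{(j)}$ is the sum of such a $w$ and a combination of $e_0,\dots,e_{k_j}$. Thus it is good too. By induction, all queries are good. ■

### 4.2 The domain

Fix integers $m,T,\sigma\ge1$ and a number $r_0\in[0,1/2]$. Put

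$$J:=mT,\qquad D:=J(J+\sigma+2),\qquad\zeta:=\frac1{\sqrt{J\sigma}},\qquad\eta:=\frac1{20D^2},\qquad\tau:=\frac\eta4 .$$

We divide the positions $1,\dots,D$ into $J$ consecutive *links* of equal length, and give each position a *time*. Link $j$ consists of:

- an *entry* $a_j$, with time $j-1$;
- $J$ *vertex positions*, with times $j-1+i/J$ for $i=1,\dots,J$;
- $\sigma$ *cut positions*, with times $j-1+i/\sigma$ for $i=1,\dots,\sigma$;
- an *exit* $b_j$, with time $j$.

Within a link, the positions are listed in order of time, with the exit last. Let $\mathcal A,\mathcal U,\mathcal Z,\mathcal B$ be the sets of entries, vertex positions, cut positions and exits. The domain is built so that crossing a link takes one projection, or $J$ linear minimizations, or $\sigma$ separations.

Put $v_0:=0$ and, for $p\in\mathcal U\cup\mathcal Z\cup\mathcal B$,

$$v_p:=\frac1{\sqrt J}\sum_{i\in\mathcal A\cup\mathcal B,\ i\le p}e_i+\begin{cases}e_p,&p\in\mathcal U,\\0,&p\notin\mathcal U.\end{cases}$$

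For a probability vector $\pi$ on $\{0\}\cup\mathcal U\cup\mathcal Z\cup\mathcal B$ and for $x\in\mathbb R^n$, define

$$v(\pi):=\sum_p\pi_pv_p,\qquad\Lambda_p(\pi):=\sum_{i\in\mathcal Z,\ i\le p}\pi_i,\qquad\omega(x):=2r_0(1+x_0).$$

Let $X$ be the set of all $x$ for which there is $\pi$ such that, with $d:=x-v(\pi)$,

$$x_0\ge-1,\qquad\|d\|\le2-\frac1{2D}\sum_pp\,\pi_p, \tag{4.1}$$

$$\Big(\sum_{p\in\mathcal A\cup\mathcal U\cup\mathcal B}(|d_p|-\eta)_+^2\Big)^{1/2}\le\omega(x), \tag{4.2}$$

$$\zeta\Big(\Lambda_p(\pi)+\sum_{i>p}\pi_i\Big)\le\omega(x)+x_p+2p\eta,\qquad\forall p\in\mathcal Z, \tag{4.3}$$

$$\zeta\Lambda_p(\pi)\le\omega(x)+(2p+1)\eta,\qquad\forall p\in\mathcal Z. \tag{4.4}$$

These conditions define a compact convex set of pairs $(x,\pi)$, so $X$ is compact and convex. We have $\|v_p\|\le\sqrt3$. If $\|x\|\le r_0$, then $\omega(x)\ge r_0$, and the conditions hold with $\pi_0=1$. Therefore

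$$B(0,r_0)\subseteq X\subseteq B(0,4).$$

Taking $\pi_D=1$, so that $\|d\|=\sqrt2\le3/2$, we also find that

$$x^\star:=v_D-e_0+\zeta\sum_{p\in\mathcal Z}e_p\in X. \tag{4.5}$$

The following truncation property handles all three oracles.

**Lemma 4.2.** *Let $p\in\mathcal U\cup\mathcal Z\cup\mathcal B$. Put $k=p-1$ if $p\in\mathcal U$, and $k=p$ otherwise. Let $E$ be a subspace that contains $e_0,\dots,e_k$ and consists of vectors of level at most $k$. Let $(x,\pi)$ satisfy (4.1)–(4.4), and assume $x_p\le\eta$ if $p\in\mathcal Z$. Let $\pi'$ be obtained from $\pi$ by moving all weight at positions beyond $p$ to $p$. Then*

$$x':=v(\pi')+\Pi_E\big(x-v(\pi')\big)\in X .$$

*If $p\notin\mathcal U$, then $x'=\Pi_E(x)$.*

*Proof.* If $p\notin\mathcal U$, then $v(\pi')\in E$, which gives the last assertion. We check (4.1)–(4.4) for the pair $(x',\pi')$. Put

$$W:=\sum_{i>p}\pi_i,\qquad u:=v(\pi)-v(\pi')=\sum_{i>p}\pi_i(v_i-v_p).$$

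The vector $u$ is supported on the positions $k+1,\dots,D$, and $\|u\|\le2W$. By the assumption on $E$, it follows that $\|\Pi_E(u)\|\le2\tau W$.

Let $d':=x'-v(\pi')=\Pi_E(d+u)$. For $i\le k$ we have $x'_i=x_i$ and $d'_i=d_i$. In particular, $\omega(x')=\omega(x)\ge0$. Also $\|d'\|\le\|d\|+2\tau W$, while the bound in (4.1) grows by at least $W/(2D)\ge2\tau W$. So (4.1) holds. For $k<i\le D$ we have $|d'_i|\le\tau\|d'\|\le\eta$, and (4.2) follows.

It remains to check (4.3) and (4.4) at each $i\in\mathcal Z$.

(i) If $i<p$, neither side of either inequality changes.

(ii) If $i=p$, then $\Lambda_p(\pi')=\Lambda_p(\pi)+W$. So (4.3) is unchanged, and (4.4) follows from (4.3) and $x_p\le\eta$.

(iii) If $i>p$, both left-hand sides equal $\zeta\Lambda_p(\pi')$. This is zero if no cut position is at most $p$. Otherwise we apply (4.4), already verified, at the last such position. In both cases

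$$\zeta\Lambda_p(\pi')\le\omega(x')+(2p+1)\eta\le\omega(x')+(2i-1)\eta .$$

Since $x'_i=d'_i\ge-\eta$, both inequalities hold. ■

**Lemma 4.3.** *Let $y$ have level at most $k$, and let $k<p\le D$. Then $E_p(y)$ contains*

(i) *the projection $\Pi_X(y)$, if $p\in\mathcal B$;*

(ii) *a minimizer of $\langle y,\cdot\rangle$ over $X$, if $p\in\mathcal U\cup\mathcal B$;*

(iii) *a unit vector separating $y$ from $X$, if $y\notin X$ and $p\in\mathcal Z\cup\mathcal B$.*

*Proof.* (i) Let $E=E_p(y)$ and $x=\Pi_X(y)$. By Lemma 4.2, $\Pi_E(x)\in X$. Since $y\in E$, we have $\|y-\Pi_E(x)\|\le\|y-x\|$. The nearest point is unique, so $x\in E$.

(ii) Apply Lemma 4.2 to a minimizer $x$, with $E=E_{p-1}(y)$ if $p\in\mathcal U$ and $E=E_p(y)$ otherwise. Then $x'\in X\cap E_p(y)$. Since $y\in E$, we have $\langle y,x'\rangle=\langle y,x\rangle$.

(iii) Let $E=E_p(y)$, and suppose that $y=\Pi_E(x)$ for some $x\in X$. Then $\|y\|\le4$ and $x_p=y_p\le4\tau=\eta$. Lemma 4.2 gives $y\in X$, a contradiction. So $y$ lies outside the compact convex set $\Pi_E(X)$, and a unit vector $h\in E$ separates them. As $\langle h,x\rangle=\langle h,\Pi_E(x)\rangle$ for all $x$, it also separates $y$ from $X$. ■

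### 4.3 The objective function

We group the links into $T$ consecutive *stages* of $m$ links each. Stage $t$ runs from link $j'=(t-1)m+1$ to link $j''=tm$. Let $\mathcal U_t$ be its set of $mJ$ vertex positions. Define

$$\psi_t(x):=\Big(\sum_{p\in\mathcal U_t}(x_p-\eta)_+^2+\sum_{j=j'}^{j''-1}(x_{b_j}-x_{a_{j+1}}-2\eta)_+^2\Big)^{1/2},\qquad\phi_t(x):=\psi_t(x)-\frac{x_{a_{j'}}}{\sqrt{2m}} .$$

Each $\phi_t$ is convex and 3-Lipschitz, and $\phi_t(0)=0$. Put

$$\beta:=2+\sqrt{\sigma/m},\qquad\epsilon_0:=\frac1{m\sqrt T},\qquad q(x):=\beta\omega(x)+4\sqrt\sigma D\eta .$$

The objective function is $+\infty$ outside $X$, and on $X$ it is

$$F(x):=\max\Big\{-\frac{\epsilon_0}2,\ \max_{1\le t\le T}\big[\phi_t(x)+(T-t+1)q(x)\big]\Big\}. \tag{4.6}$$

**Lemma 4.4.** (i) *The right-hand side of (4.6) is $(3+2T\beta r_0)$-Lipschitz on $\mathbb R^n$. Moreover, $\min F=-\epsilon_0/2$, and $F-\min F\le5T\beta r_0+\epsilon_0$ on $B(0,r_0)$.*

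(ii) *Let $x\in X$ have level at most $k<D$. Then $F(x)\ge0$. If also $k\notin\mathcal B\cup\{0\}$, then $F$ has a subgradient at $x$ that lies in $\operatorname{span}\{e_0,\dots,e_k\}$ and has norm at most $3+2T\beta r_0$.*

*Proof.* (i) The Lipschitz bound is immediate. Since $J\sqrt{T\sigma}\le D$, we have $4T\sqrt\sigma D\eta\le\epsilon_0/5$. At the point (4.5), $\omega=0$ and $\phi_t=-\epsilon_0/\sqrt2$ for every $t$. Hence $F(x^\star)=-\epsilon_0/2$. On $B(0,r_0)$ we have $\omega\le3r_0$, so $F\le3r_0+3T\beta r_0+\epsilon_0/5$. The last claim follows because $T\beta\ge2$.

(ii) We have $|x_i|\le\eta$ for $k<i\le D$. Let $t$ be the first stage whose last position $b_{j''}$ exceeds $k$. Consider the linear function

$$H(x):=\sum_{j=j'}^{j''}(x_{a_j}-x_{b_j})-\frac1{\sqrt J}\sum_{p\in\mathcal U_t}x_p .$$

Its norm is $\sqrt{3m}$, and its coefficients have modulus at most 1. Furthermore, $H(v_p)=1/\sqrt J$ if $p$ is a cut position of stage $t$, and $H(v_p)=0$ for every other $p$. Write $x=v(\pi)+d$ as in the definition of $X$. By (4.4) at the last cut position and by (4.2),

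$$H(x)\le\sqrt\sigma\big(\omega(x)+2D\eta\big)+\sqrt{3m}\,\omega(x)+D\eta .$$

Next, by the Cauchy–Schwarz inequality and $x_{b_{j''}}\le\eta$,

$$x_{a_{j'}}-H(x)=\sum_{j=j'}^{j''-1}(x_{b_j}-x_{a_{j+1}})+\frac1{\sqrt J}\sum_{p\in\mathcal U_t}x_p+x_{b_{j''}}\le\sqrt{2m}\,\psi_t(x)+D\eta .$$

We add these inequalities and divide by $\sqrt{2m}$. This gives $\phi_t(x)\ge-\beta\omega(x)-3\sqrt\sigma D\eta$, and hence

$$\phi_t(x)+q(x)\ge\eta .$$

So the $t$-th bracket in (4.6) is at least $\eta+(T-t)q(x)$. Since $q(x)\ge0$, we get $F(x)\ge0$.

For $t'>t$, all positions of stage $t'$ exceed $k$. Thus $\psi_{t'}(x)=0$ and $\phi_{t'}(x)\le\eta$, and the $t'$-th bracket is at most $\eta+(T-t)q(x)$. The maximum in (4.6) is therefore attained by a bracket with index $t'\le t$.

If $\psi_{t'}(x)=0$, then $0\in\partial\psi_{t'}(x)$. Otherwise $\nabla\psi_{t'}(x)$ is a combination of vectors $e_p$ with $x_p>\eta$, and of vectors $e_{b_j}-e_{a_{j+1}}$ with $x_{b_j}-x_{a_{j+1}}>2\eta$. These inequalities force $p\le k$ and $b_j\le k$. As $k\notin\mathcal B$, we also have $a_{j+1}=b_j+1\le k$. The affine part of the bracket involves $e_0$ and the first entry of stage $t'$. That entry is either position 1 or follows an exit that is at most $k$, so it is at most $k$ as well. This gives the required subgradient. ■

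### 4.4 Proof of Theorem 4.1

We have $\mathcal E\le\mathcal E_1+\mathcal E_2$, where

$$\mathcal E_1:=\min\{\Delta,\bar MR\Psi\},\qquad\mathcal E_2:=\min\{\Delta,\bar MR/\sqrt G\}.$$

We give one instance for each term.

(a) *The term $\mathcal E_1$.* Define $K$ by $1/K=\min\{\Psi,\Delta/(2\bar MR)\}$. By (2.1), $K\ge1$. Put

$$T_0:=\min\{K^2,\ \kappa,\ \kappa K/\sqrt S\}.$$

Each of the four terms of $\Psi$ is at least $1/K$. The fourth gives $T_0\ge1$, and the other three give $N\le K\sqrt{T_0}$. We use the construction above with

$$T=\lceil T_0\rceil,\qquad m=\lceil3K/\sqrt T\rceil,\qquad\sigma=\max\{1,\lceil2S/J\rceil\},\qquad r_0=4r/R\le1/2 .$$

Then $3K\le m\sqrt T\le5K$ and $J\ge3K\sqrt T\ge3N$. Also $\sigma/m\le1+2S/(m^2T)\le1+S/K^2$, so

$$T\beta\le2T_0\big(3+\sqrt S/K\big)\le8\kappa .$$

By (2.1), it follows that

$$T\beta r_0\le32\Delta/(\bar MR)\le64. \tag{4.7}$$

This also holds when $r=0$, since then $r_0=0$. Define

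$$f(x):=\frac{\bar MR}{524}\,F\Big(\frac{4x}R\Big).$$

Its domain lies between $B(0,r)$ and $B(0,R)$. By Lemma 4.4(i) and (4.7), $f$ is $\bar M$-Lipschitz on its domain. Since $\bar MR\epsilon_0\le\bar MR/K\le\Delta$, we also have $f-f_*\le161\Delta/524$ on $B(0,r)$. So (A1) and (A2) hold. Levels and the spaces $E_p(y)$ are not affected by the scaling.

We now define a counter, starting at position 1. Subgradient calls and scalar queries leave it unchanged. A projection, a linear minimization and a separation move it to the next position in $\mathcal B$, in $\mathcal U\cup\mathcal B$ and in $\mathcal Z\cup\mathcal B$, respectively. Whenever it lands on an exit other than $D$, it moves on to the following entry, which has the same time. By Lemmas 4.3 and 4.4(ii), it has the required property while it is below $D$.

The three kinds of move increase the time by at most $1$, $1/J$ and $1/\sigma$. So the time never exceeds

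$$P+\frac LJ+\frac S\sigma\le\frac J3+\frac J9+\frac J2<J,$$

and the counter stays below $D$. We apply Lemma 4.1. With probability at least $1/2$, the output either lies outside the domain or, by Lemma 4.4(ii), has a nonnegative value. Hence the expected error is at least

$$\frac12\cdot\frac{\bar MR}{524}\cdot\frac{\epsilon_0}2\ge\frac{\bar MR}{10480K}\ge\frac{\mathcal E_1}{20960}.$$

(b) *The term $\mathcal E_2$.* This part is classical [16, 17]. Take $D=\max\{G+1,\lceil(\bar MR/\Delta)^2\rceil\}$ and $\tau=1/(4D^{3/2})$. On $B(0,1)$, let

$$F(x):=\max\Big\{-\frac1{2\sqrt D},\ \max_{1\le i\le D}\big[x_i+(2D-2i+1)\tau\big]\Big\},$$

and let $F=+\infty$ elsewhere. Its minimum $-1/(2\sqrt D)$ is attained at $-D^{-1/2}\sum_{i=1}^De_i$. Put $f(x):=\frac12\bar MR\,F(x/R)$. This function satisfies (A2). It satisfies (A1) because $f-f_*\le\frac12\bar Mr+\frac12\bar MR/\sqrt D\le\Delta$ on $B(0,r)$.

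If $x\in B(0,1)$ has level at most $k<D$, then the bracket with $i=k+1$ is nonnegative and is at least as large as all later brackets. So $F(x)\ge0$, and one of $e_1,\dots,e_{k+1}$ is a subgradient. The three oracles for the ball can answer with a multiple of the query. Thus the number of subgradient calls made so far is a counter, and it stays below $D$.

By (2.1), $D\le5\max\{G,(\bar MR/\Delta)^2\}$. Lemma 4.1 now gives an expected error of at least $\bar MR/(8\sqrt D)\ge\mathcal E_2/18$.

One of $\mathcal E_1,\mathcal E_2$ is at least $\mathcal E/2$, and the stated inequality follows. In (a) we have $K\le1+N+\sqrt S+2\bar MR/\Delta$, $J\le8K^2$ and $D\le J^2+3J+2S$. So in both parts the dimension required by Lemma 4.1 is polynomially bounded. ■

## 5 The role of the sample size

We conclude with two consequences of Theorems 3.2 and 4.1. Let $M<+\infty$, $R\ge8r$ and $\Delta=2MR$, so that the gap condition in (A1) holds automatically. Then $\bar M=M$ and $\kappa=2R/r$. By the *optimal error* we mean the least worst-case expected error in the dimensions covered by Theorem 4.1. Both corollaries follow by substitution in (1.2).

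**Corollary 5.1.** *Allow $k\ge1$ projections, $ks$ subgradient calls with $s\ge1$, and no linear minimizations.*

(i) *Without separations, the optimal error is of order*

$$\frac{MR}{\sqrt{k\min\{s,s_*\}}},\qquad s_*:=\max\{1,k/\kappa\}.$$

(ii) *If $ks$ separations are also allowed and $k\ge\kappa$, the optimal error is of order*

$$MR\cdot\begin{cases}(ks)^{-1/2},&s\le k/\kappa,\\ \kappa^{1/3}k^{-5/6}s^{-1/6},&k/\kappa\le s\le\kappa^2k,\\ \kappa\,(ks)^{-1/2},&s\ge\kappa^2k.\end{cases}$$

Thus, if a sample point outside the domain yields no vector information, a larger sample helps at the full rate $s^{-1/2}$ up to the size $s_*$, and by at most a constant factor afterwards. When $r=0$, sampling cannot improve the order of the ordinary projected subgradient method. If $r>0$ and such a sample point yields a separating hyperplane, the saturation disappears, and the error continues to fall at the rate $s^{-1/6}$.

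**Corollary 5.2.** *Let $r>0$ and $Q\ge\kappa^2$, and allow $Q$ subgradient calls and no projections. The optimal error is of order $\kappa MR/\sqrt Q$ with $Q$ separations, of order $\kappa^{1/2}MR/\sqrt Q$ with $Q$ linear minimizations, and of order $\kappa^{1/3}MR/\sqrt Q$ with $Q$ calls of each kind.*

These are worst-case statements in high dimension. They do not predict running times on particular problems such as those tested in [11], and we have not tested the adaptive SGM numerically.
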